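# Learning Contextual MDP Is Either Linear or Quadratic in the Number of State-Action Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual MDPs in which every state-action pair has its own function classes for the reward and the dynamics. We ask when the sample complexity remains linear in $|S||A|$, as it is without contexts. For any fixed classes of finite pseudo-dimension, we prove that it is either linear or quadratic, up to logarithmic factors, and that a star number decides which. This star number is one-sided for rewards and two-sided for dynamics. For pseudo-dimension $d$ and star number $\mathfrak s\ge d$, the worst-case sample complexity is $\widetilde\Theta(d|S||A|\min\{\mathfrak s,|S||A|\}/\epsilon^2)$ up to powers of the horizon, even for unknown context-dependent dynamics.

**Keywords:** Contextual MDP, Sample Complexity, Star Number, Lower Bounds

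## 1. Introduction

In a contextual Markov decision process (CMDP), each episode begins with a random context that determines the rewards and the dynamics. Levy and Mansour (2022) reduce learning a CMDP to supervised learning. In their basic model, each of the $N=|S||A|$ state-action pairs has a separate class of functions of the context. They prove bounds polynomial in $N$ and in the pseudo-dimension $d$ of these classes, and they ask for lower bounds that exploit the structure of a CMDP.

Without contexts, the sample complexity is linear in $N$. With contexts there are $N$ separate regression problems, so one might expect a cost of about $dN$. However, the sharpest general bounds give $dN^2$ in this model, because they multiply $N$ by the complexity $dN$ of the joint class. *For which classes do the costs of the pairs simply add up?*

The pseudo-dimension cannot answer this question. Suppose that the context is a vector of patient measurements and that each pair is a treatment.

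- If each treatment works *only* for patients inside an unknown box, the cost is quadratic in $N$.
- If each treatment works *except* for patients inside an unknown box, the cost is linear in $N$.
- If the second class describes transition probabilities instead of rewards, the cost is quadratic again.

The two classes differ only by the map $f\mapsto1-f$, so they are equivalent for regression with the absolute or the square loss.

**Our contributions.** We prove that linear and quadratic growth are the only possibilities, and we characterize the classes of each kind (Theorem 10). The proof has two parts.

The first is an additive upper bound (Theorem 2). The number of episodes is governed by the *sum*, over the classes, of pseudo-dimension times star number. It holds for unknown context-dependent dynamics, with no reachability assumption.

The second is a lower bound for every class (Theorem 8). We also show that the product of the two parameters is necessary in the worst case (Theorem 9). Finally, exploration that collects an unbiased sample of contexts for each pair is quadratic even for classes of two functions (Proposition 11).

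**Table 1:** Sample complexity for classes of pseudo-dimension $d$ and star number $\mathfrak s\ge d$, omitting logarithms and powers of the horizon. The lower bounds are worst-case over such classes, under condition (4) below.

| Dynamics | Upper bound | Lower bound |
|---|---|---|
| Known, context-free or context-dependent | $dN\min\{\mathfrak s,N\}\epsilon^{-2}$ | $dN\min\{\mathfrak s,N\}\epsilon^{-2}$ |
| Unknown, context-free | $(d\mathfrak s+\lvert S\rvert)N\epsilon^{-2}$ | $dN\min\{\mathfrak s,N\}\epsilon^{-2}$ |
| Unknown, context-dependent | $dN\min\{\mathfrak s,N\}\epsilon^{-2}$ | $dN\min\{\mathfrak s,N\}\epsilon^{-2}$ |

## 2. Related Work

**Contextual Reinforcement Learning.** The model is due to Hallak et al. (2015). General function classes were studied by Levy and Mansour (2022, 2023), Qian et al. (2024) and Levy et al. (2026a,b). For finite joint classes $\mathcal F$ and $\mathcal P$, Levy et al. (2026b) obtain regret
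$$\widetilde O\big(H\sqrt{TN\log|\mathcal P|}+\sqrt{THN\log|\mathcal F|}\big),$$
with a nearly matching lower bound for specially constructed classes. For products of per-pair classes, the resulting sample complexity is quadratic in $N$. The lower bound of Levy and Mansour (2023) for product classes is linear in $N$.

**Eluder dimension and star number.** Applying the analyses of Russo and Van Roy (2013) and Osband and Van Roy (2014) pair by pair gives a linear bound when the eluder dimensions are finite. This excludes thresholds and both classes of boxes above.

The star number is due to Hanneke and Yang (2015). Foster et al. (2020) introduced a scale-sensitive version to study gap-dependent regret. Definition 1 modifies theirs, and Lemma 4 is a variant of their bound on the disagreement coefficient. Foster et al. (2021) bound bandit regret by the star number together with the estimation complexity. Both quantities are of order $N$ for a product class, so this route is also quadratic.

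**Contextual Bandits.** Product classes appear in Foster et al. (2018), whose guarantees depend on distributional conditions. Our hard instances hide a good arm for each context, as in Agarwal et al. (2012), but they are built inside a prescribed class.

**Regularized optimism.** Our algorithm has a familiar form. Zhao et al. (2025) analyze optimistic KL-regularized planning using the eluder dimension. Liu et al. (2023) use the stability of softmax policies to control uncertainty on recent data, at the rate $\epsilon^{-3}$. We borrow this idea. The new step is to charge policy changes to the decrease of an optimistic value, with a different time window for each error scale.

## 3. Preliminaries and Notations

**Contextual MDP.** The state space $S$ consists of layers $S_0=\{s_0\},S_1,\dots,S_H$, and $|A|\ge2$. Each episode reveals a context $c$, drawn independently from an unknown distribution $\mathcal D$ on a possibly infinite set $\mathcal C$. We ignore questions of measurability. At a pair $i=(s,a)$ with $s\in S_h$ and $h<H$, the learner receives a reward in $[0,1]$ with mean $r^c(i)$. It then moves according to $P^c(\cdot|i)\in\Delta(S_{h+1})$.

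**Function approximation.** For each pair $i$, the learner knows a class $\mathcal F^R_i$ of maps $\mathcal C\to[0,1]$ and a class $\mathcal F^P_i$ of maps $\mathcal C\to\Delta(S_{h+1})$. We assume realizability: each class contains the true map, denoted $f^\star$. A known reward or transition corresponds to a singleton class.

The sum $\sum_{\mathcal F}$ ranges over these at most $2N$ classes. We write $d(\mathcal F)$ for the pseudo-dimension, viewing a dynamics class as a class of functions of $(c,s')$.

**Learning objective.** Let $V^\pi$ be the expected return of a context-dependent policy $\pi$, averaged over $c\sim\mathcal D$. Let $V^\star=\max_\pi V^\pi$ and $\mathrm{gap}(\pi)=V^\star-V^\pi$. The learner may output a mixture of policies.

**Hellinger distance.** Let $D^2(p,q)=\frac12\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Then $D^2\le\mathrm{TV}\le\sqrt2D$ and $2D^2\le\mathrm{KL}$. Since $p\le2q+2(\sqrt p-\sqrt q)^2$, every $X$ with values in $[0,H]$ satisfies
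$$\mathbb E_pX\le2\mathbb E_qX+4HD^2(p,q).\tag{1}$$
For two laws of a finite sequence $(Y_t)$, Foster et al. (2024, Lemma D.2) prove
$$D^2(\mathbb P,\mathbb Q)\le7\,\mathbb E_{\mathbb P}\sum_tD^2\big(\mathbb P(Y_t\in\cdot\mid Y_{<t}),\,\mathbb Q(Y_t\in\cdot\mid Y_{<t})\big).\tag{2}$$

**Star number.** For rewards, let $\rho(y,y')=|y-y'|$ and $\sigma(y,y')=\max\{y-y',0\}$. For next-state distributions, let $\rho=\sigma=D$.

**Definition 1.** A *$\gamma$-star* of size $k$ in $\mathcal F$ consists of contexts $x_1,\dots,x_k$ and functions $f_0,\dots,f_k\in\mathcal F$ such that, for every $j\in[k]$,
$$\sigma(f_j(x_j),f_0(x_j))>\gamma\qquad\text{and}\qquad\sum_{l\ne j}\rho^2(f_j(x_l),f_0(x_l))\le\gamma^2.$$
The *star number* $\mathfrak s(\mathcal F,\gamma)$ is the supremum of the sizes of $\gamma'$-stars over all $\gamma'\ge\gamma$.

For rewards, only upward deviations from $f_0$ create a star.

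**Examples.** Let $R$ range over axis-parallel boxes in $\mathbb R^p$, and let $\gamma<1/2$.

- The reward class $\{\frac14+\frac12\mathbb I[c\in R]\}$ has infinite star number, witnessed by disjoint boxes.
- The reward class $\{\frac34-\frac12\mathbb I[c\in R]\}$ has star number at most $2p$. In a star, the box of $f_j$ contains every point except $x_j$. Hence $x_j$ is the unique extreme point in one of $2p$ directions.
- As a law on two next states, either class has infinite star number, since $\sigma$ is then symmetric.
- The class of all context-free transitions has star number at most $1$ and pseudo-dimension at most $|S|$.

## 4. Upper Bounds

**Our approach.** A small star number makes the optimistic estimates accurate on most of the data collected so far. It says nothing about the contexts that a new policy sends to a pair. We therefore smooth the optimistic policy by entropy regularization. The policy can then change only when its optimistic value decreases, and the total decrease is limited.

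**Algorithm overview.** Fix the number of episodes $T\ge2$ and $\epsilon,\delta\in(0,1)$. Set
$$\tau=\frac{\epsilon}{16H\ln|A|},\qquad\gamma_0=\frac{\epsilon}{100H^2},\qquad M=\Big\lceil\frac{T^2}\delta\Big\rceil,\qquad\eta=\frac1{T^2|S|},$$
$$\beta(\mathcal F)=4+8\ln(2N/\delta)+8d(\mathcal F)\ln(1+M|S|/\eta).$$
For a class $\mathcal F$ of pair $i$, let $L_t(f)$ be the total loss of $f$ on the visits to $i$ before episode $t$. We use the square loss for rewards and the log loss for dynamics. Define the nested confidence sets
$$\mathcal F_t=\Big\{f\in\mathcal F:\ L_u(f)\le\inf_{g\in\mathcal F}L_u(g)+\beta(\mathcal F)\ \text{ for all }u\le t\Big\}.$$

> **Algorithm 1: Soft Optimistic Exploration**
>
> For $t=1,\dots,T$:
>
> 1. Observe the context $c$ and set $V_t^c=0$ on $S_H$.
> 2. For $h=H-1,\dots,0$, $s\in S_h$ and $a\in A$, compute
> $$Q_t^c(s,a)=\sup_{f\in(\mathcal F^R_{s,a})_t}f(c)+\sup_{f\in(\mathcal F^P_{s,a})_t}\langle f(c),V_t^c\rangle,$$
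> $$V_t^c(s)=\tau\ln\Big(\frac1{|A|}\sum_ae^{Q_t^c(s,a)/\tau}\Big).$$
> 3. Run $\pi_t^c(a|s)\propto e^{Q_t^c(s,a)/\tau}$. If a confidence set is empty, act arbitrarily.
>
> Return the uniform mixture $\widehat\pi$ of $\pi_1,\dots,\pi_T$.

**Theorem 2.** Let $K=1+\sum_{\mathcal F}d(\mathcal F)\,\mathfrak s(\mathcal F,\gamma_0)$. For some $T=\widetilde O(H^5K/\epsilon^2)$, Algorithm 1 satisfies $\mathrm{gap}(\widehat\pi)\le\epsilon$ with probability at least $1-5\delta$.

**Analysis outline.** By Lemma 12 we may assume that $\mathcal D$ is supported on at most $M$ contexts. Let $q_u^c(i)$ be the probability that $\pi_u^c$ visits $i$ under the true dynamics.

**Lemma 3 (good event).** For any learner, the following holds with probability at least $1-\delta$. For every class $\mathcal F$, belonging to a pair $i$, and every $t\le T$, we have $f^\star\in\mathcal F_t$ and
$$\sum_{u<t}\mathbb E_c\big[q_u^c(i)\,\rho^2(f(c),f^\star(c))\big]\le4\beta(\mathcal F)\qquad\text{for all }f\in\mathcal F_t.$$

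From now on, fix a history in the good event. The *width* $w_t(c,i)$ is the supremum of $\sigma(f(c),f^\star(c))$ over the two confidence sets of $i$. For a context and a trajectory, let
$$X_t^\gamma=\sum_{h<H}\mathbb I[w_t(c,s_h,a_h)>\gamma].$$
Let $\mathbb P_u$ be the law of a fresh context and a state-action trajectory of $\pi_u$ under the true dynamics, and let $\mathbb E_u$ be its expectation. Put
$$\Lambda=1+16\sum_{\mathcal F}\beta(\mathcal F)\,\mathfrak s(\mathcal F,\gamma_0),\qquad L=\ln(1/\gamma_0).$$

**Lemma 4 (widths under past policies).** For every $t$ and $\gamma\ge\gamma_0$, it holds that $\sum_{u<t}\mathbb E_uX_t^\gamma\le\Lambda/\gamma^2$.

Let $\widetilde P_t^c(\cdot|i)$ attain the second supremum in Algorithm 1 within the closure of $\{f(c):f\in(\mathcal F_i^P)_t\}$. Define $\widetilde{\mathbb P}_t$ and $\widetilde{\mathbb E}_t$ by running $\pi_t$ under these optimistic dynamics. Our potential is
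$$G_t=\mathbb E_cV_t^c(s_0)-V^\star+\epsilon/16.$$

**Lemma 5 (potential).** For all $t$ and $u<t$:

1. $G_t\ge0$.
2. $\tau\,\widetilde{\mathbb E}_t\sum_h\mathrm{KL}\big(\pi_t^c(\cdot|s_h)\,\|\,\pi_u^c(\cdot|s_h)\big)\le G_u-G_t$. In particular, $G_t$ is non-increasing.
3. $\mathrm{gap}(\pi_t)+G_t\le\epsilon/16+2H\,\widetilde{\mathbb E}_t\sum_hw_t(c,s_h,a_h)$.

The next lemma transfers Lemma 4 from the last $k$ policies to the current one.

**Lemma 6 (widths under the current policy).** For $1\le k<t$ and $\gamma\ge\gamma_0$,
$$\widetilde{\mathbb E}_tX_t^\gamma\le\frac{\Lambda}{k}\Big(\frac2{\gamma^2}+112HL\Big)+\frac{4H}\tau(G_{t-k}-G_t)+56H^2\gamma_0^2.\tag{3}$$

We apply (3) with $k$ proportional to $t\tau/\gamma$, so that larger errors use shorter windows. After summing over $t$ and integrating over $\gamma$, the potential differences are paid for by the term $G_t$ in Lemma 5(3). This establishes Theorem 2. The details are in Appendix B.

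**Arbitrary star numbers.** The quadratic bound is known for finite classes (Levy et al., 2026a,b). For completeness, Appendix B.4 proves it for the pseudo-dimension, using the potential argument of Xu and Zeevi (2020) and Xie et al. (2023).

**Theorem 7.** If all classes have pseudo-dimension at most $d\ge1$, then $\widetilde O(dH^2N^2/\epsilon^2)$ episodes suffice for gap at most $\epsilon$ with probability at least $1-5\delta$.

## 5. Lower Bounds and the Dichotomy

In this section, a dynamics class has $m$ outcomes, which are identified with $m$ distinct states of the next layer. For statements about rewards alone, take $m=1$. We assume
$$N\ge400\qquad\text{and}\qquad4(m+H)\le|S|\le|A|^{H-2},\tag{4}$$
so that a deterministic tree can reach a constant fraction of the states.

A problem is *built from* given classes if each of its reward and dynamics classes is one of them or a singleton. A learner has *accuracy* $\epsilon$ if its expected gap is less than $\epsilon$ for every $\mathcal D$ and every realizable CMDP.

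**Our approach.** We use $\Theta(N)$ pairs as arms, and assign members of a star to them independently at random. A typical context then has about one good arm. To discover where an arm is good, the learner must try it on most points of the star.

**Theorem 8 (every class).** Fix a class $\mathcal F$ and $\gamma>0$, and let $\mathfrak s=\mathfrak s(\mathcal F,\gamma)$. Each of the following holds for some problem built from $\mathcal F$.

1. If $\mathcal F$ is a reward class with values in $[\frac14,\frac34]$, accuracy $\gamma/8$ requires $\Omega(N\min\{\mathfrak s,N\})$ episodes. If $\mathcal F$ is also convex, it requires $\Omega(N\min\{\mathfrak s,N\}/\gamma^2)$ episodes.
2. If $\mathcal F$ is any reward or dynamics class, accuracy $\gamma^2/8$ requires $\Omega(N)$ episodes when $\mathfrak s\ge1$, and $\Omega(N^2)$ episodes when $\mathfrak s=\infty$.

To obtain the factor $d$, we hide each deviation behind a noisy parity.

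**Theorem 9 (tightness).** Let $1\le d\le\mathfrak s$ be integers and let $\epsilon\le1/100$. There is a reward class with pseudo-dimension at most $d$, and star number at most $2\mathfrak s$ at every scale, for which accuracy $\epsilon$ requires
$$\widetilde\Omega\big(dN\min\{\mathfrak s,N\}/\epsilon^2\big)$$
episodes. The dynamics are known, deterministic and context-free.

Both theorems are proved in Appendix C. We now combine the upper and lower bounds.

**Theorem 10 (dichotomy).** Fix a reward class $\mathcal F$ and a dynamics class $\mathcal G$ with $m$ outcomes. Assume that both have finite pseudo-dimension and that they are not both singletons. Let $n^\star$ be the number of episodes needed for accuracy $\epsilon$ on the hardest problem built from them. There is $\epsilon_0>0$ such that, for every fixed $\epsilon\le\epsilon_0$ and $H\ge3$, as $N\to\infty$ subject to (4),
$$n^\star=\begin{cases}\widetilde\Theta(N)&\text{if }\mathfrak s(\mathcal F,\gamma)\text{ and }\mathfrak s(\mathcal G,\gamma)\text{ are finite for all }\gamma>0,\\[2pt]\widetilde\Theta(N^2)&\text{otherwise.}\end{cases}$$
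The constants may depend on $\mathcal F,\mathcal G,H$ and $\epsilon$.

*Proof.* For the upper bounds, apply Theorems 2 and 7 with accuracy $\epsilon/3$ and $\delta=\epsilon/(15H)$. The scale $\gamma_0$ does not depend on $N$, so $K=O(N)$ in the first case. The lower bounds follow from Theorem 8(2), since a class with two members has a star of size one at some scale. ∎

**Unbiased samples.** Call a learner *context-blind* if its actions in each training episode do not depend on the context of that episode. Its output policy may still use the context. The algorithms of Levy and Mansour (2022) for context-free dynamics are of this kind, which is what makes their samples unbiased.

**Proposition 11.** For $\epsilon\le1/16$, there is a problem with known context-free dynamics, in which every class has at most two members and star number at most one, such that context-blind learners need $\Omega(N^2/\epsilon^2)$ episodes for accuracy $\epsilon$.

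Algorithm 1 solves this problem with $\widetilde O(H^5N/\epsilon^2)$ episodes.

## 6. Discussion

The pseudo-dimension bounds the cost of fitting one pair, while the star number determines how these costs combine.

Our results have several limitations. We assume realizable rewards, whereas Levy and Mansour (2022) allow an approximation error. Algorithm 1 treats each class separately, but it maximizes linear functions over confidence sets, which asks more than an ERM oracle provides. We have not optimized the factor $H^5$, or the term $|S|N$ for unknown context-free dynamics. Finally, Theorem 10 determines the exponent of $N$ for every class, but the joint dependence on $d$, $\mathfrak s$ and $\epsilon$ is shown to be tight only in the worst case.

It remains open whether the dichotomy extends to all classes of finite fat-shattering dimension.

## Appendix A. Good Events

### A.1 Reduction to Finite Support

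**Lemma 12.** Suppose that a learner satisfies $\frac1T\sum_t\mathrm{gap}(\pi_t)\le x$ with probability $1-2\delta$ whenever $\mathcal D$ is supported on at most $M$ contexts. Then for every $\mathcal D$, with probability $1-5\delta$,
$$\frac1T\sum_t\mathrm{gap}(\pi_t)\le x+2H\sqrt{2\ln(2/\delta)/T}.$$

*Proof.* Draw a pool of $M$ independent contexts from $\mathcal D$, and draw the $T$ episode contexts from the pool with replacement. The sampled indices are distinct with probability at least $1-\delta/2$. Conditioned on this, the contexts are i.i.d. from $\mathcal D$. Hence the interaction under $\mathcal D$ is within total variation $\delta/2$ of a mixture of interactions under distributions with support size at most $M$.

Let $Y$ be the average over $t$ of the suboptimality of $\pi_t$ at the observed context $c_t$. Under any context distribution, Azuma's inequality shows that $Y$ is within $H\sqrt{2\ln(2/\delta)/T}$ of the average gap, with probability $1-\delta$. Apply this under the pool distribution, transfer the resulting bound on $Y$ to $\mathcal D$, and apply it again. ∎

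### A.2 Proof of Lemma 3

On any $n$ points, a $[0,1]$-valued class of pseudo-dimension $d$ has a sup-norm $\eta$-cover by at most $(1+n/\eta)^d$ of its members (Anthony and Bartlett, 1999, Theorem 12.2). Take such a cover of $\mathcal F$ on the support of $\mathcal D$, where $n\le M|S|$. Put $b=(\beta(\mathcal F)-4)/8$ and
$$e_u(f)=\mathbb E_c[q_u^c(i)\rho^2(f(c),f^\star(c))].$$
For each member $g$ of the cover we define a variable $Z_u$, which is zero if episode $u$ does not visit $i$. Expectations below are conditioned on the earlier episodes.

**Rewards.** On a visit with reward $R$, let $Z_u=(g(c)-R)^2-(f^\star(c)-R)^2$. Then $|Z_u|\le1$, $\mathbb EZ_u=e_u(g)$ and $\mathbb EZ_u^2\le4e_u(g)$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{-Z_u/8}\le e^{-e_u(g)/16}.$$

**Dynamics.** On a visit with next state $s'$, let $Z_u=\ln\frac{f^\star(s'|c)}{g(s'|c)+\eta}$. Since
$$\sum_{s'}\sqrt{f^\star(s'|c)(g(s'|c)+\eta)}\le1-D^2(g(c),f^\star(c))+\sqrt{\eta|S|},$$
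we have $\mathbb Ee^{-Z_u/2}\le e^{-e_u(g)+1/T}$.

Apply Ville's inequality and a union bound over the classes and their covers. With probability $1-\delta$, for all $t\le T$, the two cases give respectively
$$\sum_{u<t}Z_u\ge\frac12\sum_{u<t}e_u(g)-8b\qquad\text{and}\qquad\sum_{u<t}Z_u\ge2\sum_{u<t}e_u(g)-2b-2.$$

Let $f$ be within $\eta$ of $g$. For rewards, replacing $g$ by $f$ changes each loss and each $e_u$ by at most $2\eta$. For dynamics, the excess loss of $f$ is at least $Z_u$, and $|e_u(f)-e_u(g)|\le\sqrt{\eta|S|}=1/T$. In both cases, every $f\in\mathcal F$ satisfies
$$L_t(f)-L_t(f^\star)\ge\frac12\sum_{u<t}e_u(f)-\beta(\mathcal F).$$
This implies $f^\star\in\mathcal F_t$. For $f\in\mathcal F_t$ the left side is at most $\beta(\mathcal F)$, which gives the second claim. ∎

## Appendix B. Analysis of the Upper Bounds

### B.1 Bounding the Widths Under Past Policies

*Proof of Lemma 4.* Fix a class $\mathcal F$ of pair $i$, and abbreviate $\mathfrak s=\mathfrak s(\mathcal F,\gamma_0)$ and $\beta=\beta(\mathcal F)$. Define the measure $\nu(c)=\mathcal D(c)\sum_{u<t}q_u^c(i)$. Let $E$ be the set of contexts $x$ that have a witness $f_x\in\mathcal F_t$ with $\sigma(f_x(x),f^\star(x))>\gamma$. It suffices to prove $\nu(E)\le16\mathfrak s\beta/\gamma^2$ and sum over the classes.

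Suppose otherwise. Draw $x_1,\dots,x_{2\mathfrak s+1}$ independently from the normalized restriction of $\nu$ to $E$. By Lemma 3, for each $j$,
$$\mathbb E\sum_{l\ne j}\rho^2(f_{x_j}(x_l),f^\star(x_l))\le\frac{2\mathfrak s\cdot4\beta}{\nu(E)}\le\frac{\gamma^2}2.$$
By Markov's inequality, this sum is at most $\gamma^2$ with probability at least $1/2$. In some outcome, this therefore holds for more than $\mathfrak s$ indices $j$. These indices form a $\gamma$-star with $f_0=f^\star$, a contradiction. ∎

### B.2 Bounding the Error Caused by Policy Changes

*Proof of Lemma 5.* We suppress the context. For every $p\in\Delta(A)$, the definitions of $V_t$ and $\pi_t$ give
$$V_t(s)=\langle p,Q_t(s,\cdot)\rangle-\tau\mathrm{KL}(p\|\mathrm{Unif})+\tau\mathrm{KL}(p\|\pi_t(\cdot|s)).\tag{5}$$

**Part 1.** We have $V_t(s)\ge\max_aQ_t(s,a)-\tau\ln|A|$, and the confidence sets contain the true maps. By backward induction, $V_t(s_0)$ is at least the optimal value minus $H\tau\ln|A|=\epsilon/16$.

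**Part 2.** Apply (5) at times $u$ and $t$, both with $p=\pi_t(\cdot|s)$. This gives
$$V_u(s)-V_t(s)=\langle p,Q_u(s,\cdot)-Q_t(s,\cdot)\rangle+\tau\mathrm{KL}(\pi_t(\cdot|s)\|\pi_u(\cdot|s)).$$
Since the confidence sets are nested,
$$Q_u(i)-Q_t(i)\ge\langle\widetilde P_t(\cdot|i),V_u-V_t\rangle.$$
Unroll over the layers and average over the context.

**Part 3.** Let $v$ and $q$ be the true value and action-value functions of $\pi_t$ at this context. By (5),
$$V_t(s)-v(s)\le\langle\pi_t(\cdot|s),Q_t(s,\cdot)-q(s,\cdot)\rangle.$$
The optimistic reward exceeds the true one by at most $w_t(c,i)$. Also,
$$\langle\widetilde P_t(\cdot|i)-P(\cdot|i),v\rangle\le\sqrt2(H-1)w_t(c,i).$$
Hence
$$Q_t(i)-q(i)\le2Hw_t(c,i)+\langle\widetilde P_t(\cdot|i),V_t-v\rangle.$$
Unrolling gives $\mathbb E_cV_t^c(s_0)-V^{\pi_t}\le2H\widetilde{\mathbb E}_t\sum_hw_t$. The left side equals $\mathrm{gap}(\pi_t)+G_t-\epsilon/16$. ∎

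*Proof of Lemma 6.* Fix $u$ with $t-k\le u<t$, and let $\mathbb Q$ be the law obtained by running $\pi_u$ under $\widetilde P_t$. The chain rule for KL and Lemma 5(2) give
$$2D^2(\widetilde{\mathbb P}_t,\mathbb Q)\le\mathrm{KL}(\widetilde{\mathbb P}_t\|\mathbb Q)\le(G_{t-k}-G_t)/\tau.$$
By (2), $D^2(\mathbb P_u,\mathbb Q)\le7\mathbb E_u\sum_hw_t^2$. The triangle inequality for $D$ and (1) now yield
$$\widetilde{\mathbb E}_tX_t^\gamma\le2\mathbb E_uX_t^\gamma+\frac{4H}\tau(G_{t-k}-G_t)+56H\,\mathbb E_u\sum_hw_t^2.$$

Average over the $k$ values of $u$. By Lemma 4, the first term averages to at most $2\Lambda/(k\gamma^2)$. For the last term, use
$$\sum_hw_t^2\le H\gamma_0^2+\int_{\gamma_0}^12xX_t^x\,dx.$$
By Lemma 4 again, the average of $\mathbb E_u\sum_hw_t^2$ is at most $H\gamma_0^2+2\Lambda L/k$. ∎

### B.3 Sample Complexity Bound

*Proof of Theorem 2.* For $\gamma\in[\gamma_0,1]$, let
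$$\alpha=\frac\tau{16H^2L\gamma},\qquad k_t=\lfloor\alpha t\rfloor.$$
Our parameters ensure $\alpha\le1/2$. Fewer than $1/\alpha$ episodes have $k_t=0$, and for these we use $X_t^\gamma\le H$. The other episodes have $t\ge2$ and $k_t\ge\alpha t/2$, so their values of $1/k_t$ sum to at most $2\ln T/\alpha$.

For a fixed $u$, the condition $t-k_t\le u<t$ implies $u<t\le u/(1-\alpha)$. It therefore holds for at most $2\alpha u$ values of $t$. Since $G_t$ is non-negative and non-increasing,
$$\sum_t(G_{t-k_t}-G_t)\le2\alpha\sum_{u<T}u(G_u-G_{u+1})\le2\alpha\sum_tG_t.$$
Summing (3) over $t$ gives
$$\sum_t\widetilde{\mathbb E}_tX_t^\gamma\le\frac{H+\Lambda(4\gamma^{-2}+224HL)\ln T}\alpha+\frac1{2HL\gamma}\sum_tG_t+56H^2\gamma_0^2T.$$

Now use $\sum_hw_t\le H\gamma_0+\int_{\gamma_0}^1X_t^\gamma\,d\gamma$ and $\int_{\gamma_0}^1d\gamma/\gamma=L$. For a universal constant $C$,
$$2H\sum_t\widetilde{\mathbb E}_t\sum_hw_t\le\sum_tG_t+\frac{CH^4\Lambda L^2\ln T}\tau+(2H^2\gamma_0+112H^3\gamma_0^2)T.$$
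The last term is at most $\epsilon T/32$. Substituting into Lemma 5(3), the sums $\sum_tG_t$ cancel, and
$$\frac1T\sum_t\mathrm{gap}(\pi_t)\le\frac{3\epsilon}{32}+\frac{16CH^5\Lambda L^2\ln|A|\ln T}{\epsilon T}.$$

A class with positive star number has pseudo-dimension at least one, so $\Lambda=\widetilde O(K)$. For a suitable $T=\widetilde O(H^5K/\epsilon^2)$, both this bound and the additional term of Lemma 12 are at most $\epsilon/2$. ∎

### B.4 Arbitrary Star Numbers

*Proof of Theorem 7.* By Lemma 12, we may assume that $\mathcal D$ has support size at most $M$. A *model* $\mu$ is a choice of one function from each class. Let $v_\mu(c)$ be its optimal value. In episode $t$, choose a model $\mu_t$ from the confidence sets that maximizes the average of $v_\mu$ over the past contexts, up to $1/T$. Play its optimal policy $\pi_t$, and return the uniform mixture at the end.

The product of the covers in Appendix A.2 has log-size $\widetilde O(dN)$ and approximates every $v_\mu$ within $2H^2/T^2$. For $T\ge H$, Hoeffding's inequality shows that, with probability $1-\delta$, all the averages are within $\widetilde O(H\sqrt{dN/t})$ of their means. On the good event the true model is feasible, so
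$$V^\star\le\mathbb E_cv_{\mu_t}(c)+\widetilde O(H\sqrt{dN/t}).$$

For a class $\mathcal F$ of pair $i$, let $\rho_t(c)$ be the distance $\rho$ between its component of $\mu_t$ and $f^\star$ at $c$. Unrolling the Bellman equations under the true dynamics gives
$$\mathbb E_cv_{\mu_t}(c)-V^{\pi_t}\le2H\sum_{\mathcal F}\mathbb E_c[q_t^c(i)\rho_t(c)].$$
Put $n_t^c=1+\sum_{u<t}q_u^c(i)$. Then $q_t^c(i)^2/n_t^c\le2\ln(n_{t+1}^c/n_t^c)$. By Lemma 3, $\mathbb E_c[n_t^c\rho_t(c)^2]\le1+4\beta(\mathcal F)$. Cauchy–Schwarz gives
$$\sum_t\mathbb E_c[q_t^c(i)\rho_t(c)]\le\sqrt{2T\ln(1+T)(1+4\beta(\mathcal F))}.$$
Summing over the classes yields $\sum_t\mathrm{gap}(\pi_t)=\widetilde O(HN\sqrt{dT})$. ∎

## Appendix C. Analysis of the Lower Bounds

### C.1 The Construction

Take a deterministic tree with $\ell=\lceil|S|/4\rceil$ leaves at depth $\lceil\log_{|A|}\ell\rceil\le H-2$. Its $B=\ell|A|\ge N/4\ge100$ leaf-action pairs are the *arms*. They lead to a layer of $m$ states, followed by a chain to layer $H$. This uses at most $2\ell+m+H\le|S|$ states, and we pad with unreachable states. Only the arms have non-singleton classes. Unspecified rewards are zero, and unknown rewards are Bernoulli.

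Each context carries a uniform *label* $j\in[k]$, where $k\le B$. Independently, each arm receives *type* $J\in[k]$ with probability $1/(2B)$ for each $J$, and type $0$ otherwise. The *advantage* of an arm at a context is its value minus the value of a type-$0$ arm.

Fix a learner that uses $n$ episodes. Let $\mathbb P_{a,J}$ be the joint law of the other arms' parameters and the interaction, given that arm $a$ has type $J$. Since type $0$ has probability at least $1/2$,
$$\mathbb E_{a,0}Y\le2\mathbb EY\qquad\text{for every }Y\ge0.\tag{6}$$
Let $n_{a,j}$ count the pulls of $a$ under label $j$, so that $\sum_a\mathbb En_{a,j}=n/k$. Define
$$\theta=\frac1{Bk}\sum_a\sum_{J=1}^k\mathrm{TV}(\mathbb P_{a,J},\mathbb P_{a,0}).$$

**Lemma 13.** Suppose that, with probability at least $p$, some arm has advantage at least $\Delta$ at a fresh context. Suppose also that an arm of type $J$ can have advantage above $\Delta/2$ only at labels in a set $U_J$ with $|U_J|\le4$. If $\theta\le1/20$, the expected gap is at least $(p-0.14)\Delta/2$.

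*Proof.* Let $\phi(a,j)$ be the probability that the output policy pulls $a$ given label $j$. Call a pull a *hit* if the arm has a type $J\ge1$ and the label lies in $U_J$. By (6) and $\sum_a\phi(a,j)=1$, the probability of a hit is
$$\frac1{2Bk}\sum_{a,J}\sum_{j\in U_J}\mathbb E_{a,J}\phi(a,j)\le\frac1{2Bk}\sum_{a,J}\sum_{j\in U_J}\Big(2\mathbb E\phi(a,j)+\mathrm{TV}(\mathbb P_{a,J},\mathbb P_{a,0})\Big)\le\frac4B+2\theta.$$
This is at most $0.14$. If some arm has advantage at least $\Delta$ and there is no hit, the policy loses at least $\Delta/2$. ∎

### C.2 Proof of Theorem 8

Take a star of size $k\le B$. Let the context with label $j$ be $x_j$, and give an arm of type $J$ the function $f_J$. Some arm has type $j$ with probability at least $1-e^{-1/2}>0.39$.

Let $D_{J,j}$ be the Hellinger distance between the observations of types $J$ and $0$ at $x_j$, and put $I=\frac1k\sum_{J,j}D_{J,j}^2$. By (2) and (6),
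$$D^2(\mathbb P_{a,0},\mathbb P_{a,J})\le14\sum_j\mathbb E[n_{a,j}]D_{J,j}^2.$$
Averaging over $a$ and $J$, and using $\mathrm{TV}\le\sqrt2D$, gives $\theta^2\le28nI/(Bk)$. Thus, whenever the hypotheses on advantages in Lemma 13 hold with $p=0.39$,
$$\text{accuracy }\Delta/8\text{ requires }n=\Omega(Bk/I).\tag{7}$$

**Part 1.** Take a $\gamma'$-star of size $k=\min\{\mathfrak s,B\}$ with $\gamma'\ge\gamma$, and set $\Delta=\gamma'$. The function $f_J$ exceeds $f_0$ by more than $\Delta/2$ at no more than three points besides $x_J$. Hence $|U_J|\le4$.

For $y,y'\in[\frac14,\frac34]$ we have $D^2(\mathrm{Ber}(y),\mathrm{Ber}(y'))\le(y-y')^2$. Therefore $I\le1$, and (7) gives the first claim.

If $\mathcal F$ is convex, shrink each $f_J$ toward $f_0$ to obtain a $\gamma$-star with $f_J(x_J)-f_0(x_J)\le2\gamma$. Then $I\le5\gamma^2$, which gives the second claim.

**Part 2.** For the linear bound, take $k=1$. For the quadratic bound, take $k=B$, and choose a uniformly random $k$-subset of a star of size $s$. Its total off-diagonal deviation
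$$\sum_{J\ne j}\rho^2(f_J(x_j),f_0(x_j))$$
has expectation at most $k^2/(s-1)$. Since $s$ may be arbitrarily large, we can make this deviation as small as we wish.

For a reward class, type $j$ has advantage above $\gamma\ge\gamma^2$ at $x_j$. For a dynamics class, give outcome $o$ the known reward $\mathbb I[f_j(o|x_j)>f_0(o|x_j)]$ at context $x_j$. The advantage of type $j$ is then $\mathrm{TV}(f_j(x_j),f_0(x_j))>\gamma^2$.

In both cases, for $J\ne j$, the absolute advantage and $D_{J,j}^2$ are at most $\sqrt2\rho(f_J(x_j),f_0(x_j))$. We can therefore arrange $U_J=\{J\}$ for $\Delta=\gamma^2$, together with $I\le2$. Now apply (7). ∎

### C.3 Proof of Theorem 9

Let $k=\min\{\mathfrak s,B\}$ and $\gamma=25\epsilon$. Contexts $(j,u)$ are uniform on $[k]\times\mathbb F_2^d$. The class consists of the constant $1/2$, which has type $0$, and the functions of type $J$,
$$f_{J,z}(j,u)=\frac12+\gamma(-1)^{\langle z,u\rangle}\mathbb I[j=J],\qquad J\in[k],\ z\in\mathbb F_2^d.$$

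**Pseudo-dimension.** On a pseudo-shattered set, some function realizes the pattern opposite to that of the constant $1/2$. It differs from $1/2$ at every point, so all the points share one label. The class has at most $2^d+1$ restrictions to such a set. Hence the set has at most $d$ points.

**Star number.** Consider a $\gamma'$-star. If $\gamma'<\gamma$, every off-diagonal deviation is zero, because nonzero deviations are at least $\gamma$. If $\gamma'\ge\gamma$, each witness has the same nonzero type as $f_0$ and $\gamma'<2\gamma$. The deviations are then $0$ or $2\gamma$, so again the off-diagonal ones vanish.

Suppose that two points of the star have label $J$. The witness of one of them agrees with $f_0$ at the other and differs from it at its own point. This forces both functions to have type $J$. Hence at most one label contains several points.

Within that label, $\langle z_j-z_0,u_l\rangle=\mathbb I[j=l]$, so the vectors $u_l$ are linearly independent. The star therefore has size at most $k+d\le2\mathfrak s$.

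**Indistinguishability.** Give each arm of nonzero type an independent uniform $z$. The hypotheses on advantages in Lemma 13 hold with $\Delta=\gamma$, $U_J=\{J\}$ and $p=0.22<1-e^{-1/4}$. Accuracy $\epsilon$ therefore requires $\theta>1/20$.

We use the following theorem of Sherstov et al. (2021). If $g:\{\pm1\}^n\to\{0,1\}$ is computed by a decision tree of depth $q$, then for every $l\ge1$,
$$\sum_{|W|=l}|\widehat g(W)|\le C^l\sqrt{\binom ql(1+\ln n)^{l-1}},\tag{8}$$
where $C$ is a universal constant.

Let $r$ be the least positive integer with $(n+1)^r>2^d/100$. Then $r=\Omega(d/\ln(n+1))$. By a union bound, with probability at least $0.99$, no nonempty set of fewer than $r$ of the training vectors $u_1,\dots,u_n$ sums to zero.

Fix $a$ and $J$, and draw all potential rewards in advance. For each episode $t$ with label $J$, let $y_t\in\{\pm1\}$ encode the reward that arm $a$ would give. Condition on the contexts, the learner's coins, the other arms' parameters, and all the other potential rewards. These have the same law under $\mathbb P_{a,0}$ and $\mathbb P_{a,J}$. The vector $y$ is uniform under $\mathbb P_{a,0}$, whereas
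$$\mathbb E_{a,J}\prod_{t\in W}y_t=(2\gamma)^{|W|}\,\mathbb I\Big[\sum_{t\in W}u_t=0\Big].$$

Let $q=c_1r/(\gamma^2\ln(n+1))$ for a small universal constant $c_1$. Given an event $E$ of the interaction, let $g(y)$ indicate that either $E$ occurs or $n_{a,J}>q$. A decision tree of depth at most $q$ computes $g$. When there is no short zero sum, (8) and $\binom{\lfloor q\rfloor}l\le(eq/l)^l$ give
$$\mathbb E_{a,J}g-\mathbb E_{a,0}g\le\sum_{l\ge r}\Big(\frac{C'\gamma^2q\ln(n+1)}r\Big)^{l/2}\le0.01.$$

Removing the conditioning, we obtain
$$\mathrm{TV}(\mathbb P_{a,J},\mathbb P_{a,0})\le0.02+\mathbb P_{a,0}[n_{a,J}>q].$$
By Markov's inequality and (6), $\theta\le0.02+2n/(Bkq)$. Thus $\theta>1/20$ implies
$$n\ln^2(n+1)=\Omega(dBk/\gamma^2),$$
which proves the theorem. ∎

### C.4 Proof of Proposition 11

Use the tree of Appendix C.1, and let the context be a uniformly random arm. Put $\gamma=4\epsilon$. Arm $a$ has the class $\{\frac12\pm\gamma\mathbb I[c=a]\}$, and we choose the signs independently and uniformly. Let $\mathbb P_{a,\pm}$ be the law of the other signs and the interaction, given the sign of $a$.

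Let $n_a$ count the episodes in which the context is $a$ and arm $a$ is pulled. A context-blind learner has $\sum_a\mathbb En_a=n/B$. By (2),
$$D^2(\mathbb P_{a,+},\mathbb P_{a,-})\le28\gamma^2\,\mathbb E_{a,+}n_a\le56\gamma^2\,\mathbb En_a.$$
The average over $a$ of $\mathrm{TV}(\mathbb P_{a,+},\mathbb P_{a,-})$ is therefore at most $\sqrt{112\gamma^2n}/B$.

At context $a$, the output policy loses $\gamma$ if it pulls $a$ when the sign is negative, or avoids $a$ when the sign is positive. Its expected gap is thus at least
$$\frac\gamma2\Big(1-\frac{\sqrt{112\gamma^2n}}B\Big).$$
This is below $\epsilon$ only if $n=\Omega(N^2/\epsilon^2)$. ∎
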